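# Exact Denoising of Holographic Reduced Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoencoder with holographic reduced representation (HRR) latents stores $m$ values in one vector of dimension $d$, unbinds them with frozen random symbols, and passes all $m$ retrievals through the same denoising network. We ask how many dimensions of values such a shared denoiser can recover without error, when both the values and the denoiser may be adapted to the symbols. A rank count allows $d/m$. We prove that for a denoiser with $q\le m$ affine pieces the answer is $qd/m^2$, up to rounding and a factor $(\log d)^6m^{o(1)}$. Thus, in polynomial dimension, an affine denoiser wastes a factor $m^{1-o(1)}$, while one hidden layer of width $2d$ wastes almost nothing. In exponential dimension this gap disappears, since a single affine denoiser recovers at least $(1-49d^{-1/(2m-1)})\,d/m$ dimensions. The dimension at which affine denoising becomes nearly lossless therefore lies between $2^{m^{1/6-o(1)}}$ and $2^{O(m)}$. If circular convolution is replaced by unstructured random matrices, a loss of order $m$ persists in every dimension.

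## 1 Introduction

HRRs represent a set of symbol-value pairs as a sum of circular convolutions [2]. Retrieval from this sum is noisy. For HRRs and related architectures, the resulting capacity has been studied mainly with random codebooks [2, 3, 4, 5]. Other works improve the decoding algorithm [6] or the binding operation [7]. Tensor products give errorless unbinding, and their dimension is the smallest that allows it [8].

Velasquez Olivera, Thomas and Saad [1] recently used HRRs as the bottleneck of an autoencoder. In their design the symbols are random and frozen, the codebook is learned, and one learned denoiser processes every retrieval without being told its slot. They model the unbinding error as Gaussian noise with signal-to-noise ratio $1/m$, and they list removal of the denoiser among their unsuccessful ablations. However, once the symbols are frozen, the unbinding error is a known linear function of the values. This raises a question that, to our knowledge, has not been studied: *on how large a space of values can one shared denoiser remove the error completely?*

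Existing lower bounds do not answer it. Garg, Kleinberg and Peng [9] show that linear readout of superposed features needs dimension nearly quadratic in the number of active features. Their bound comes from the unknown support. Here the slots are known, and separate readouts for the slots essentially attain the rank bound $d/m$, so any further loss comes from sharing. In the Fourier domain, the problem resembles interference alignment over parallel channels [10], whose limits in finite dimension were studied by Li and Özgür [11]. In that setting all links are independently generic and each user has its own signal space. Here the matrix of links has rank one at each frequency, and all slots use one signal space and one receiver.

Our main contribution is to determine the exactly recoverable dimension up to a factor $(\log d)^6m^{o(1)}$, and to find its limit as $d\to\infty$. In particular:

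- We improve the rank bound $d/m$ to $(\log d)^6m^{o(1)}\,qd/m^2$ for every denoiser with $q$ affine pieces, and give a construction of dimension about $qd/m^2$.
- We construct an affine denoiser that attains a fraction $1-o(1)$ of the rank bound as $d\to\infty$. A growing factor in the upper bound is therefore unavoidable.
- We show that this construction has no analogue for unstructured binding matrices.

The lossless construction combines the monomial signal spaces of Cadambe and Jafar [10] with a modular checksum like that of Graham and Sloane [12]. The upper bound uses a balancing argument in the style of Kempf and Ness [13], followed by an entropy argument. The latter adapts Nisan–Wigderson designs [14], Trevisan's extractor [15, 16] and the lossless condenser of Ta-Shma, Umans and Zuckerman [17] to density matrices. Trevisan's extractor was analyzed with quantum side information in [18]. We prove the versions we need directly.

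## 2 Preliminaries of HRR retrieval

Let $m,d\ge2$. The symbols $\mathbf s_1,\dots,\mathbf s_m\in\mathbb R^d$ have independent $\mathcal N(0,1/d)$ entries. Binding with $\mathbf s_i$ is multiplication by a circulant matrix $S_i$, and unbinding is multiplication by $S_i^{\mathsf T}$. For values $\mathbf v_1,\dots,\mathbf v_m$, the retrieval from slot $i$ is

$$\tilde{\mathbf v}_i=S_i^{\mathsf T}\sum_{l=1}^mS_l\mathbf v_l .$$

All of these matrices are diagonal in the Fourier basis. Logarithms are to base two, and "almost surely" refers to the draw of the symbols.

## 3 HRRs with a shared denoiser

### 3.1 Exact denoising dimension

A map $h:\mathbb R^d\to\mathbb R^d$ *exactly denoises* a set $\mathcal C\subset\mathbb R^d$ if

$$h(\tilde{\mathbf v}_i)=\mathbf v_i\qquad\text{for every slot }i\text{ and all }\mathbf v_1,\dots,\mathbf v_m\in\mathcal C. \tag{1}$$

It has *$q$ pieces* if there are $q$ affine maps such that, at each of these retrievals, $h$ agrees with one of them. This covers any ReLU or leaky ReLU network whose inputs visit at most $q$ linear regions.

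Let $r_q$ be the largest dimension of a convex set that is exactly denoised by a map with $q$ pieces. Both the set and the map may depend on the symbols. Affine identities extend to convex hulls, so $r_1$ is also the largest affine dimension of a finite codebook that an affine map denoises exactly. By (1), the bundle determines all $m$ values, which gives the rank bound

$$r_q\le d/m .$$

### 3.2 Capacity of a denoiser with $q$ pieces

**Proposition 1.** *There is an absolute constant $C$ such that, for $m\ge4$ and $1\le q\le m$, almost surely*

$$\frac{qd}{2m^2}-3\;\le\; r_q\;\le\;\frac{qd}{m^2}\,(\log d)^6\,2^{C(\log\log m)^3}. \tag{2}$$

*Moreover, if $d\ge3m$, a network with one hidden layer of $2d$ leaky ReLU units almost surely can exactly denoise a convex set of dimension $\lfloor d/m\rfloor-2$.*

*Proof.* For the lower bounds, we cancel cross-talk separately on blocks of frequencies and use a common offset in the values to select the piece. For the upper bound, we show that a solution for random symbols yields a balanced pair of subspaces with no cross-talk for *every* choice of diagonal matrices. We then construct diagonal sign matrices for which no such pair exists. The full arguments are in Appendices A.1 and B. ∎

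**Value of the hidden layer.** Suppose $12m^2\le d\le2^{m^{o(1)}}$. Then $r_q=qd/m^{2-o(1)}$, so each linear region contributes about $d/m^2$ dimensions. The hidden layer in Proposition 1 has the width and activation used in [1], and it gains a factor $m^{1-o(1)}$ over every affine denoiser. At the sizes used there, $d=512$ and $m=9$, our constructions give 6 dimensions with an affine denoiser and 54 with the hidden layer. The rank bound is 56.

**Smooth denoisers.** Suppose $\mathcal C$ is convex and contains $0$, and $h$ is differentiable at $0$. Scaling the values toward $0$ in (1) shows that the derivative of $h$ at $0$ is itself an exact denoiser. The upper bound with $q=1$ then applies, however large the network is.

### 3.3 Asymptotically lossless affine denoising

An affine denoiser for $r$ dimensions must satisfy $m^2r^2$ equations in about $2dr$ unknowns. This suggests that $r_1=O(d/m^2)$ for every $d$. The suggestion is false.

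**Proposition 2.** *Almost surely,*

$$r_1\;\ge\;\Bigl(1-49\,d^{-1/(2m-1)}\Bigr)\frac dm .$$

*In particular, $mr_1/d\to1$ as $d\to\infty$ for every fixed $m$.*

*Proof.* A rational change of variables turns the $m^2$ gains at each frequency into Laurent polynomials. These admit a grading modulo $m$ in which the weight-zero part of the gain matrix is the identity. We take the values to have a single weight, and the denoiser discards all other weights. See Appendix A.2. ∎

**Dimension needed for a small loss.** Fix $0<\eta<1$. By Proposition 1, $r_1\ge\eta d/m$ requires $(\log d)^6\ge m^{1-o(1)}$. By Proposition 2, it holds once $d\ge(49/(1-\eta))^{2m-1}$. The least dimension $d_\eta(m)$ at which it holds therefore satisfies

$$2^{m^{1/6-o(1)}}\le d_\eta(m)\le2^{O_\eta(m)} .$$

### 3.4 Role of circular convolution

**Proposition 3.** *If the $S_i$ are replaced by independent $d\times d$ matrices with independent Gaussian entries, then almost surely $r_1\le 4d/(m(m-1))$.*

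*Proof.* For these matrices a count of equations is valid, as it is for alignment over generic multi-antenna channels [19]. See Appendix C. ∎

## 4 Discussion

With frozen symbols, the unbinding error of an HRR can be removed exactly, at a cost in the dimension of the codebook. There are two ways to make this cost nearly optimal. A nonlinear denoiser can infer the slot from an offset in the codebook. An affine denoiser can exploit the algebraic structure of convolution, but only when $\log d$ is at least a power of $m$.

Two questions remain open. One is the correct exponent of $m$ in $\log d_\eta(m)$, which we place between $1/6$ and $1$. The other is whether Proposition 2 survives when $h$ must be a multiple of the orthogonal projection onto the span of the codebook.

## References

[1] J. J. Velasquez Olivera, C. K. Thomas, W. Saad. Disentanglement with holographic reduced representations. arXiv:2606.09725, 2026.

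[2] T. A. Plate. Holographic reduced representations. *IEEE Trans. Neural Networks*, 1995.

[3] E. P. Frady, D. Kleyko, F. T. Sommer. A theory of sequence indexing and working memory in recurrent neural networks. *Neural Computation*, 2018.

[4] A. Thomas, S. Dasgupta, T. Rosing. A theoretical perspective on hyperdimensional computing. arXiv:2010.07426.

[5] K. L. Clarkson, S. Ubaru, E. Yang. Capacity analysis of vector symbolic architectures. arXiv:2301.10352.

[6] D. Kleyko et al. Efficient decoding of compositional structure in holistic representations. arXiv:2305.16873.

[7] N. Hiratani, H. Sompolinsky. Optimal quadratic binding for relational reasoning in vector symbolic neural architectures. arXiv:2204.07186.

[8] F. Qiu. Tensor products and hyperdimensional computing. arXiv:2305.10572.

[9] N. Garg, J. Kleinberg, K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246.

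[10] V. R. Cadambe, S. A. Jafar. Interference alignment and degrees of freedom of the $K$-user interference channel. *IEEE Trans. Inf. Theory*, 2008.

[11] C. T. Li, A. Özgür. Channel diversity needed for vector space interference alignment. *IEEE Trans. Inf. Theory*, 2016.

[12] R. L. Graham, N. J. A. Sloane. Lower bounds for constant weight codes. *IEEE Trans. Inf. Theory*, 1980.

[13] G. Kempf, L. Ness. The length of vectors in representation spaces. *Lecture Notes in Mathematics* 732, 1979.

[14] N. Nisan, A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.*, 1994.

[15] L. Trevisan. Extractors and pseudorandom generators. *J. ACM*, 2001.

[16] R. Raz, O. Reingold, S. Vadhan. Extracting all the randomness and reducing the error in Trevisan's extractors. *J. Comput. Syst. Sci.*, 2002.

[17] A. Ta-Shma, C. Umans, D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 2007.

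[18] A. De, C. Portmann, T. Vidick, R. Renner. Trevisan's extractor in the presence of quantum side information. *SIAM J. Comput.*, 2012.

[19] M. Razaviyayn, G. Lyubeznik, Z.-Q. Luo. On the degrees of freedom achievable through interference alignment in a MIMO interference channel. arXiv:1104.0992.

[20] J. Watrous. *The Theory of Quantum Information*. Cambridge University Press, 2018.

## A Constructions of exact denoisers

Let $f=\lfloor(d-1)/2\rfloor$. Real vectors supported on the frequencies $\pm1,\dots,\pm f$ form a copy of $\mathbb C^f$. The vectors $\xi_\omega=(\hat s_{1,\omega},\dots,\hat s_{m,\omega})$ for $1\le\omega\le f$ are independent standard complex Gaussians. At frequency $\omega$, the matrix $S_i^{\mathsf T}S_l$ multiplies by the function $\zeta_i\xi_l$, evaluated at $(\xi,\zeta)=(\xi_\omega,\bar\xi_\omega)$.

**Lemma 1.** *Let $\mathcal F$ be an $N$-dimensional space of rational functions of $(\xi,\zeta)\in\mathbb C^{2m}$. Evaluation on a fixed block of at least $N$ frequencies is almost surely defined and injective on $\mathcal F$.*

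*Proof.* The determinant of a basis of $\mathcal F$ evaluated at $N$ variable points is a nonzero rational function. A nonzero polynomial in complex variables and their conjugates vanishes only on a null set. ∎

### A.1 Proof of the lower bounds in Proposition 1

**Step 1: one linear map per group.** Divide the slots into $q$ groups of size at most $g=\lceil m/q\rceil$. Form $\lfloor f/(mg)\rfloor$ disjoint blocks of $mg$ frequencies. Let $\mathcal V$ consist of the vectors that are constant on each block and zero elsewhere.

For a group $I$, the functions $\zeta_i\xi_l$ with $i\in I$ and $1\le l\le m$ are linearly independent. By Lemma 1, each block carries a linear functional that sends the evaluation of $\zeta_i\xi_l$ to $\delta_{il}$. Together these give a linear map $M_I$ with $M_I\tilde{\mathbf v}_i=\mathbf v_i$ for $i\in I$ and values in $\mathcal V$. This map ignores frequency zero.

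**Step 2: selecting the group.** Use the values $\mu+\mathcal V$, where $\mu$ is any nonzero constant vector. The zero-frequency coefficient of $\tilde{\mathbf v}_i$ is then

$$p_i=\hat\mu_0\,\hat s_{i,0}\sum_l\hat s_{l,0}.$$

These $m$ real numbers are almost surely distinct. Hence $h$ can identify the group and return $\mu+M_I\tilde{\mathbf v}_i$. Since $g\le2m/q$,

$$r_q\ge2\lfloor f/(mg)\rfloor\ge\frac{qd}{2m^2}-3 .$$

**Step 3: the network.** For $q=m$, the space $\mathcal V$ has dimension at least $d/m-2$. Restrict to a bounded convex subset of a subspace of dimension $r=\lfloor d/m\rfloor-2$. Let $R_i$ be the $r\times d$ matrix that reads the coordinates of slot $i$, and let $R_0=0$.

Order the slots and choose thresholds so that $\theta_1<p_1<\theta_2<\dots<\theta_m<p_m$. Write $p(y)$ for the zero-frequency coefficient of $y$. For large enough $L$, the sum

$$\sum_{k=1}^m\Bigl[\operatorname{ReLU}\bigl((R_k-R_{k-1})y+L(p(y)-\theta_k)\mathbf 1\bigr)-\operatorname{ReLU}\bigl(L(p(y)-\theta_k)\bigr)\mathbf 1\Bigr]$$

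telescopes to $R_iy$ on every retrieval from slot $i$. It uses $m(r+1)\le d$ units. If $\varphi$ is a leaky ReLU with slope $0<\alpha<1$, then

$$\operatorname{ReLU}(u)=\frac{\varphi(u)+\alpha\varphi(-u)}{1-\alpha^2},$$

so $2d$ leaky units suffice. ∎

### A.2 Proof of Proposition 2

Put $\varepsilon=49d^{-1/(2m-1)}$. We may assume $\varepsilon<1$.

**Step 1: change of variables.** Define $\kappa=\frac1m\sum_i\xi_i\zeta_i$ and, for $i<m$,

$$x_i=\frac{\kappa}{\xi_m\zeta_i},\qquad a_i=\frac{\xi_i}{\xi_m}-x_i .$$

Then $\zeta_i\xi_l=\kappa\,w_iu_l$, where $u_l=\xi_l/\xi_m$ and $w_i=\xi_m\zeta_i/\kappa$. For $i,l<m$,

$$u_l=x_l+a_l,\qquad u_m=1,\qquad w_i=\frac1{x_i},\qquad w_m=1-\sum_{j<m}\frac{a_j}{x_j}. \tag{3}$$

The last identity follows from $\sum_iu_iw_i=m$. Every $(x,a)$ with all $x_i\ne0$ is attained, by taking $(\xi,\zeta)=(u,w)$ from (3). Thus distinct Laurent monomials in these $k=2m-2$ variables are linearly independent functions of $(\xi,\zeta)$.

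**Step 2: grading.** Give $x_i$ weight $i$ modulo $m$, and give each $a_i$ weight zero. For $i,l<m$, the products have the following weight-zero parts.

| Product | Expansion | Weight-zero part |
|---|---|---|
| $w_iu_l$ | $x_l/x_i+a_l/x_i$ | $\delta_{il}$ |
| $w_iu_m$ | $1/x_i$ | $0$ |
| $w_mu_l$ | $(x_l+a_l)(1-\sum_ja_j/x_j)$ | $a_l-a_l=0$ |
| $w_mu_m$ | $1-\sum_ja_j/x_j$ | $1$ |

So the weight-zero part of the matrix $(w_iu_l)$ is the identity. Every monomial that appears has an exponent vector of $\ell_1$ norm at most 3.

**Step 3: the denoiser.** Let $B_R$ be the $\ell_1$ ball of radius $R$ in $\mathbb Z^k$, and let $N=|B_{R+3}|$. Some weight $c$ is shared by at least $|B_R|/m$ monomials with exponents in $B_R$. Let $\mathcal V$ be their span. Let $\mathcal F$ be $\kappa$ times the span of all monomials with exponents in $B_{R+3}$.

Define a linear map $\Lambda$ on $\mathcal F$ that divides by $\kappa$ and keeps the terms of weight $c$. By Step 2,

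$$\zeta_i\xi_lv\in\mathcal F\quad\text{and}\quad\Lambda(\zeta_i\xi_lv)=\delta_{il}v\qquad\text{for all }v\in\mathcal V .$$

On a block of $N$ frequencies, evaluation is almost surely an isomorphism from $\mathcal F$ to $\mathbb C^N$. It is also injective on $\mathcal V$, since $\kappa\mathcal V\subset\mathcal F$. Take the evaluations of $\mathcal V$ as values. The linear map that interpolates in $\mathcal F$, applies $\Lambda$ and evaluates again satisfies (1).

Using $\lfloor f/N\rfloor$ disjoint blocks and counting real dimensions gives

$$r_1\ge2\Bigl\lfloor\frac fN\Bigr\rfloor\frac{|B_R|}m\ge\frac{|B_R|}{|B_{R+3}|}\cdot\frac{d-2N}m. \tag{4}$$

**Step 4: counting.** We have $|B_R|=\sum_j2^j\binom kj\binom Rj$. Comparing terms gives $|B_R|/|B_{R+1}|\ge1-k/(R+1)$. For $R=\lceil6k/\varepsilon\rceil$, the first factor on the right of (4) is therefore at least $1-\varepsilon/2$. Also,

$$N\le2^k\binom{R+3+k}{k}\le\bigl(2e(6/\varepsilon+3)\bigr)^k\le(49/\varepsilon)^{2m-2}=\varepsilon d/49 .$$

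Substituting in (4) gives $r_1\ge(1-\varepsilon)d/m$. ∎

## B Proof of the upper bound in Proposition 1

### B.1 From random symbols to arbitrary diagonal matrices

Suppose a convex set $\mathcal C$ of dimension $r\ge1$ is exactly denoised with $q$ pieces. For a fixed slot, the tuples on which a given piece is correct form an affine subspace or the empty set. Finitely many such sets cover the convex set $\mathcal C^m$, so one of them contains it. Thus each slot is served by a single piece.

Put $a=\max(1,\lfloor m/(2q)\rfloor)$ and $b=m-a$. Then

$$a\le b,\qquad ab\ge\frac{m^2}{8q}. \tag{5}$$

Some set $I$ of $a$ slots shares a piece, with linear part $M$. Let the columns of $V$ be a basis of the directions of $\mathcal C$, and put $W^*=V^+M$, where $+$ denotes the pseudoinverse. Taking linear parts in (1),

$$W^*S_i^{\mathsf T}S_lV=\delta_{il}\,\mathrm{Id}_r\qquad(i\in I,\ 1\le l\le m). \tag{6}$$

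A *balanced pair* is a pair $P,Q$ of rank-$r$ orthogonal projections on $\mathbb C^d$ with the same diagonal.

**Lemma 2.** *Fix $I$ and $r$. If (6) is solvable with positive probability, then for all complex diagonal matrices $T_1,\dots,T_a,U_1,\dots,U_b$ there is a balanced pair with $QT_iU_lP=0$ for all $i,l$.*

*Proof.* Call a tuple $(T,U)$ admissible if there are $V,W\in\mathbb C^{d\times r}$ and a diagonal matrix $\Delta$ with

$$W^*T_iU_lV=0\ \text{ for all }i,l,\qquad\det(W^*\Delta V)\ne0 .$$

These conditions are polynomial in the entries of $T,U,V,W^*,\Delta$. By Chevalley's theorem, the admissible tuples form a constructible subset of $\mathbb C^{md}$. It is therefore either dense in the Euclidean topology or contained in a hypersurface.

In the Fourier basis, (6) makes the tuple $\bigl((S_i^{\mathsf T})_{i\in I},(S_l)_{l\notin I}\bigr)$ admissible. This tuple is the image of the symbols under an invertible complex-linear map of $\mathbb C^{md}$. A complex hypersurface meets $\mathbb R^{md}$ in a null set, so the admissible tuples are dense.

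For an admissible tuple and a real diagonal matrix $X$, define

$$\psi(X)=\ln\det(V^*e^XV)+\ln\det(W^*e^{-X}W).$$

Since $W^*\Delta V=(e^{-X/2}W)^*\Delta(e^{X/2}V)$, we have

$$e^{\psi(X)}\ge|\det(W^*\Delta V)|^2/\|\Delta\|_{\rm op}^{2r}.$$

So $\psi$ is bounded below. Its gradient then tends to zero along minimizers of $\psi(X)+\delta\|X\|_F^2$ as $\delta\to0$.

That gradient is the diagonal of $P-Q$, where $P$ and $Q$ project onto the ranges of $e^{X/2}V$ and $e^{-X/2}W$. These projections satisfy $QT_iU_lP=0$, because diagonal matrices commute. By compactness, each admissible tuple has a balanced pair. By density and compactness again, so does every tuple. ∎

### B.2 Entropy gained by averaging over signs

Let $n=\lceil\log d\rceil$. Label the coordinates by distinct elements $\omega\in\mathbb F_2^n$, and let $Z_z=\operatorname{diag}((-1)^{z\cdot\omega})$.

A *state* is a positive semidefinite matrix of trace one. Its entropy is $\mathbb H(\rho)=-\operatorname{tr}\rho\log\rho$, and relative entropy is $\mathbb D(\sigma\|\tau)=\operatorname{tr}\sigma(\log\sigma-\log\tau)$. We use the following standard facts [20, Ch. 5].

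- Entropy is concave, and $\mathbb H(\frac{\sigma+\tau}2)\le\frac12\mathbb H(\sigma)+\frac12\mathbb H(\tau)+1$.
- Relative entropy is nonnegative. It does not increase when the same average of unitary conjugations is applied to both arguments.

Jensen's inequality in the two eigenbases also gives $\mathbb D(\sigma\|\tau)\ge-2\log\operatorname{tr}(\sqrt\sigma\sqrt\tau)$.

For a subspace $F\subseteq\mathbb F_2^n$, write

$$\rho_F=\mathbb E_{z\in F}\,Z_z\rho Z_z .$$

This keeps the diagonal blocks of $\rho$ on the cosets of $F^\perp$ and erases the rest. Write $\bar\rho$ for the diagonal part of $\rho$, so that $\mathbb H(\rho_F)\le\mathbb H(\bar\rho)$. The *gain* of a vector $z$ over $F$ is

$$g(z\mid F)=\mathbb H(\rho_{F+\langle z\rangle})-\mathbb H(\rho_F)=\mathbb D(\rho_F\|\rho_{F+\langle z\rangle}).$$

By monotonicity of relative entropy, the gain does not increase when $F$ is enlarged.

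Fix a subspace $G$, a real number $\nu\ge\max(1,\dim G)$ and $0<\varepsilon\le\frac12$. Put $t=\lceil\log(3\nu/\varepsilon^2)\rceil$. By Hoeffding's inequality and a union bound over at most $2^\nu$ characters, there is a map $z:\{0,1\}^t\to G$ with

$$\bigl|\mathbb E_u(-1)^{z(u)\cdot\omega}\bigr|\le\varepsilon\quad\text{for all }\omega\notin G^\perp,\qquad 2^t\le6\nu/\varepsilon^2. \tag{7}$$

We fix one such map for each $(G,\nu,\varepsilon)$, independently of $\rho$. For a subspace $A\subseteq G$, define

$$\phi(A)=\mathbb E_u\,g(z(u)\mid A),\qquad\beta(A)=\mathbb E_{z\in G}\operatorname{tr}\bigl(\sqrt{\rho_A}\,Z_z\sqrt{\rho_A}\,Z_z\bigr).$$

**Lemma 3.** *Let $\Pi_A$ project onto the range of $\rho_A$, and write $\beta=\beta(A)$. Then*

$$\phi(A)\ge1-\log\bigl(1+\beta+\varepsilon(1-\beta)\bigr),\qquad\|\rho_A-\rho_G\|_1^2\le8(1-\beta),\qquad\beta^2\le\operatorname{tr}(\Pi_A\rho_G).$$

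*Proof.* Put $Y=\sqrt{\rho_A}$ and $\gamma_z=\operatorname{tr}(YZ_zYZ_z)$. The state $\tau=\rho_{A+\langle z\rangle}$ commutes with $Z_z$. By Cauchy–Schwarz,

$$\operatorname{tr}(Y\sqrt\tau)=\operatorname{tr}\Bigl(\tfrac{Y+Z_zYZ_z}2\sqrt\tau\Bigr)\le\sqrt{\tfrac{1+\gamma_z}2}.$$

Hence $g(z\mid A)\ge1-\log(1+\gamma_z)$. Now

$$\gamma_z=\sum_{\omega,\omega'}|Y_{\omega\omega'}|^2(-1)^{z\cdot(\omega+\omega')}.$$

The weights $|Y_{\omega\omega'}|^2$ sum to one, and those with $\omega+\omega'\in G^\perp$ sum to $\beta$. So (7) gives $\mathbb E_u\gamma_{z(u)}\le\beta+\varepsilon(1-\beta)$, and the first claim follows by convexity.

For the other two claims, average the following inequalities over $z\in G$ and apply Jensen's inequality:

$$\|\rho_A-Z_z\rho_AZ_z\|_1\le2\|Y-Z_zYZ_z\|_F=\sqrt{8(1-\gamma_z)},$$

$$\gamma_z\le\|\Pi_AZ_zYZ_z\|_F=\sqrt{\operatorname{tr}(\Pi_AZ_z\rho_AZ_z)}.\qquad∎$$

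The next lemma draws many vectors from a short seed while controlling their total gain.

**Lemma 4.** *For integers $k,N\ge1$, there are vectors $z_i(y)\in G$ and subspaces $A_i(y)\subseteq G$, indexed by $1\le i\le N$ and $y\in\{0,1\}^{kt}$, with the following properties.*

1. *$\dim A_i(y)\le(i-1)(1+1/k)^t$.*
2. *Each $A_i$ takes at most $2^{(k-1)t}$ values.*
3. *For every state $\rho$ and subspace $F\subseteq G$,*

$$\mathbb E_y\,\mathbb H\bigl(\rho_{F+\langle z_1(y),\dots,z_N(y)\rangle}\bigr)-\mathbb H(\rho_F)\ge\sum_{i=1}^N\mathbb E_y\,\phi\bigl(F+A_i(y)\bigr). \tag{8}$$

*Proof.* For words $w,w'\in[k]^t$, let $\operatorname{agr}(w,w')$ count the positions where they agree. For uniform $w$, the mean of $2^{\operatorname{agr}(w,w')}$ is $(1+1/k)^t$. We can therefore choose $w_1,\dots,w_N$ in turn so that

$$\sum_{i'<i}2^{\operatorname{agr}(w_i,w_{i'})}\le(i-1)(1+1/k)^t .$$

View $y$ as a $t\times k$ array, and put $z_i(y)=z(y_{1,w_i(1)},\dots,y_{t,w_i(t)})$. Let $A_i(y)$ be the span of all values taken by $z_1,\dots,z_{i-1}$ when the $t$ bits read by $z_i$ vary and the other bits stay fixed.

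Each $z_{i'}$ takes at most $2^{\operatorname{agr}(w_i,w_{i'})}$ such values, which proves the first property. The space $A_i(y)$ depends only on the other $(k-1)t$ bits. This proves the second property and shows that $A_i(y)$ is independent of $z_i(y)$.

Finally, expand the left side of (8) into $N$ successive gains. Since $A_i(y)$ contains $z_1(y),\dots,z_{i-1}(y)$, the $i$-th gain is at least $g(z_i(y)\mid F+A_i(y))$. Averaging gives (8). ∎

### B.3 A small family that recovers almost all the entropy

**Lemma 5.** *Let $\lambda\ge16$ and $1\le j\le\lambda$ be integers, and suppose $n\le2^\lambda$. There is a family of at most $n^{5/2}2^{O(\log^3\lambda)}$ subspaces of $\mathbb F_2^n$, each of dimension at most $j$, with the following property. If a state $\rho$ satisfies*

$$\mathbb H(\bar\rho)-\mathbb H(\rho)\le j,\qquad\operatorname{rank}(\rho)\cdot\max_\omega\rho_{\omega\omega}\le\lambda^22^{-j}, \tag{9}$$

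*then some member $F$ of the family satisfies $\mathbb H(\bar\rho)-\mathbb H(\rho_F)\le4\log\lambda+5$.*

*Proof.* We obtain $F$ through a sequence of choices, each from a list that does not depend on $\rho$. The family consists of all possible outcomes.

**Step 1: shrinking the ambient space once.** Suppose $\dim G\le\nu$. Apply Lemma 4 with $\varepsilon=\frac12$, $k=2$, $N=32\lambda^7$ and $F=0$. The left side of (8) is at most $j\le\lambda$, so some $A=A_i(y)$ has $\phi(A)\le\lambda/N$.

Lemma 3 gives $\phi(A)\ge(1-\beta(A))/4$, and hence

$$\|\rho_A-\rho_G\|_1\le\sqrt{32\lambda/N}=\lambda^{-3}.$$

Since $2^t\le24\nu$ and $\log(3/2)<0.6$, there are at most $24N\nu$ candidates for $A$, each of dimension at most $7N\nu^{0.6}$.

**Step 2: iterating.** Start from $G=\mathbb F_2^n$ and repeat Step 1 exactly $\lceil2\log\lambda\rceil$ times, each time replacing $G$ by $A$. The dimension after $s$ repetitions is at most

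$$\nu_s=(7N)^{5/2}\,n^{0.6^s},$$

because $7N\nu_s^{0.6}=\nu_{s+1}$. The number of outcomes is at most

$$\prod_s24N\nu_s\le n^{5/2}\lambda^{O(\log\lambda)}.$$

Using $n\le2^\lambda$ and the triangle inequality, the final space $G$ satisfies

$$\dim G\le2(7N)^{5/2}=\lambda^{O(1)},\qquad\|\rho_G-\bar\rho\|_1\le\lambda^{-2}. \tag{10}$$

**Step 3: a fresh vector gains almost one bit.** Put $\ell=j-\lceil4\log\lambda\rceil$. If $\ell\le0$, then $F=0$ suffices. Otherwise, work inside $G$ with $\varepsilon=1/\lambda$ and the dimension bound in (10), so that $t=O(\log\lambda)$.

Let $A\subseteq G$ have dimension at most $\ell$. Then $\operatorname{rank}\rho_A\le2^\ell\operatorname{rank}\rho$, so (9) and (10) give

$$\operatorname{tr}(\Pi_A\rho_G)\le2^{\ell-j}\lambda^2+\lambda^{-2}\le2\lambda^{-2}.$$

By Lemma 3, $\beta(A)\le\sqrt2/\lambda$, and therefore

$$\phi(A)\ge1-4/\lambda. \tag{11}$$

**Step 4: collecting $\ell$ vectors.** Start with $F=0$. Suppose $F$ is spanned by $\ell-R$ chosen vectors, where $R\ge1$. Apply Lemma 4 with $k=t$ and with $N$ now equal to $\lceil R/3\rceil$. Every space $F+A_i(y)$ has dimension at most

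$$\ell-R+e(N-1)\le\ell .$$

By (8) and (11), one of the $2^{t^2}$ seeds adds $N$ vectors with total gain at least $N(1-4/\lambda)$.

Each round replaces $R$ by an integer at most $2R/3$. After $O(\log\lambda)$ rounds we have chosen $\ell$ vectors, with $2^{O(\log^3\lambda)}$ possible outcomes. Their total gain is at least $\ell-4$. Hence

$$\mathbb H(\bar\rho)-\mathbb H(\rho_F)\le j-\ell+4\le4\log\lambda+5.\qquad∎$$

### B.4 Sign matrices that detect every balanced pair

**Lemma 6.** *Let $K=d/r$, and let $\lambda\ge\max(16,\log K+2,\log n)$ be an integer. There are*

- *a family $\mathcal G$ of at most $n^{5/2}2^{O(\log^3\lambda)}$ subspaces of $\mathbb F_2^n$, each with fewer than $4K$ elements, and*
- *a set $B\subseteq\mathbb F_2^n$ of size at most $n\lambda^{O(1)}$,*

*such that every balanced pair has $QZ_zP\ne0$ for some $F\in\mathcal G$ and $z\in F+B$.*

*Proof.* Let $\mathcal G$ be the union of the families of Lemma 5 over all $j\ge1$ with $2^j<4K$. Let $B$ be the image of the map (7) for $G=\mathbb F_2^n$, $\nu=n$ and $\varepsilon=2^{-8}\lambda^{-5}$. Fix a balanced pair with common diagonal $(p_\omega)$.

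**Step 1: choosing a scale.** Coordinates with $p_\omega\le1/(2K)$ carry at most half of the trace $r$. So for some $j\ge1$ with $2^j<4K$, the set $\Omega=\{\omega:2^{-j}<p_\omega\le2^{1-j}\}$ has mass

$$\theta=\sum_{\omega\in\Omega}p_\omega\ge\frac r{2\lambda}.$$

Let $\rho^P$ and $\rho^Q$ be obtained from $P/\theta$ and $Q/\theta$ by setting all entries outside $\Omega\times\Omega$ to zero. Put $\rho=(\rho^P+\rho^Q)/2$. These three states have the same diagonal, namely $\pi_\omega=p_\omega/\theta$ on $\Omega$.

The eigenvalues of $\rho$ are at most $1/\theta$, so $\mathbb H(\rho)\ge\log\theta$. We also have $\mathbb H(\bar\rho)\le\log\theta+j$ and

$$\operatorname{rank}(\rho)\cdot\max_\omega\pi_\omega\le2r\cdot2^{1-j}/\theta\le8\lambda2^{-j}.$$

Thus (9) holds. Let $F$ be the subspace given by Lemma 5. The bound on the entropy of a mixture yields

$$\bigl[\mathbb H(\bar\rho)-\mathbb H(\rho^P_F)\bigr]+\bigl[\mathbb H(\bar\rho)-\mathbb H(\rho^Q_F)\bigr]\le8\log\lambda+12. \tag{12}$$

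**Step 2: finding a prominent coordinate.** For a coset $c$ of $F^\perp$, let $E_c$ be the coordinate projection onto $c$. Let $\Pi^P_c$ project onto the range of $E_cP$, and put $\alpha^P_\omega=(\Pi^P_c)_{\omega\omega}$ for $\omega\in c$. Define $\Pi^Q_c$ and $\alpha^Q_\omega$ in the same way.

Write $P=VV^*$, where $V$ has orthonormal columns and rows $v_\omega^*$. Put

$$R_c=\sum_{\omega\in c}v_\omega v_\omega^*,\qquad R'_c=\sum_{\omega\in c\cap\Omega}v_\omega v_\omega^* .$$

Then $\alpha^P_\omega=v_\omega^*R_c^+v_\omega$ and $\|v_\omega\|^2=p_\omega$. For $\omega\in c\cap\Omega$, Jensen's inequality on the range of $R_c$ gives

$$-\log\alpha^P_\omega\le-\log p_\omega+p_\omega^{-1}\,v_\omega^*(\log R_c)\,v_\omega .$$

The direct sums $\sigma=\bigoplus_cR_c/r$ and $\sigma'=\bigoplus_cR'_c/\theta$ are states, and $\sigma'$ has the same nonzero eigenvalues as $\rho^P_F$. Averaging with weights $\pi_\omega$ and using $\mathbb D(\sigma'\|\sigma)\ge0$,

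$$-\sum_{\omega\in\Omega}\pi_\omega\log\alpha^P_\omega\le\mathbb H(\bar\rho)+\operatorname{tr}\sigma'\log\sigma+\log\frac r\theta\le\mathbb H(\bar\rho)-\mathbb H(\rho^P_F)+\log(2\lambda).$$

Add the same bound for $Q$. By (12), the total is at most $10\log\lambda+14$. Hence some $\omega$ satisfies

$$\sqrt{\alpha^P_\omega\alpha^Q_\omega}\ge2^{-7}\lambda^{-5}>\varepsilon. \tag{13}$$

**Step 3: detecting that coordinate.** Suppose $QZ_zP=0$ for all $z\in F+B$, and let $c$ be the coset of $\omega$. The projection $E_c$ is a linear combination of the $Z_z$ with $z\in F$. So for all $z\in B$ we have $QE_cZ_zP=0$, and hence $\Pi^Q_cZ_z\Pi^P_c=0$. The $(\omega,\omega)$ entry gives

$$\sum_{\omega'}(-1)^{z\cdot(\omega+\omega')}(\Pi^Q_c)_{\omega\omega'}(\Pi^P_c)_{\omega'\omega}=0 .$$

Average over $z=z(u)$. The term $\omega'=\omega$ equals $\alpha^P_\omega\alpha^Q_\omega$. By (7) and Cauchy–Schwarz, the other terms total at most $\varepsilon\sqrt{\alpha^P_\omega\alpha^Q_\omega}$ in absolute value. This contradicts (13). ∎

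### B.5 Combining the estimates

Suppose (6) is solvable with positive probability for some $I$ and $r$. If $K=d/r>m^2$, the upper bound in (2) is immediate. If $n>m$, it follows from the rank bound. Otherwise, apply Lemma 6 with $\lambda=\lceil2\log m\rceil+16$, and let $D=|\mathcal G|$.

Split each $F\in\mathcal G$ as $F'\oplus F''$, where $F'$ is a largest subspace with at most $\max(1,a/D)$ elements. Then either $F''=0$ or $|F''|<8KD/a$. The sets

$$\mathcal X=\bigcup_{F\in\mathcal G}F',\qquad\mathcal Y=\bigcup_{F\in\mathcal G}(F''+B)$$

satisfy $|\mathcal X|\le a$ and $|\mathcal Y|\le|B|(1+8KD^2/a)$. Moreover, $\mathcal X+\mathcal Y$ contains every $F+B$.

If $|\mathcal Y|\le b$, we can let the $T_i$ list the matrices $Z_z$ for $z\in\mathcal X$, and the $U_l$ list those for $z\in\mathcal Y$. Lemma 2 then contradicts Lemma 6. Therefore

$$b<|B|\,(1+8KD^2/a).$$

It follows that either $b<2|B|$, in which case $ab<4|B|^2$ by (5), or $ab<16KD^2|B|$. In both cases,

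$$\frac{m^2}{8q}\le ab\le\frac dr\,n^6\,2^{O(\log^3\lambda)} .$$

There are finitely many choices of $I$ and $r$, so the upper bound in (2) holds almost surely. ∎

## C Proof of Proposition 3

As in (6), an affine denoiser gives real $d\times r$ matrices $V,W$ with

$$(S_iW)^{\mathsf T}S_lV=\delta_{il}\,\mathrm{Id}_r\qquad\text{for all }i,l .$$

In particular, $[S_1W,\dots,S_mW]$ has full column rank. We retain only this rank condition and the equations with $i<l$. Both depend only on the column spaces of $V$ and $W$, which range over a manifold of dimension at most $2dr$.

Fix these spaces and choose $S_1,\dots,S_m$ in turn. Given the earlier matrices, $S_l$ is confined to a linear subspace of codimension $(l-1)r^2$. The feasible tuples therefore lie in a semialgebraic set of dimension at most

$$md^2+2dr-\binom m2r^2 .$$

This is a null set when $r>4d/(m(m-1))$. ∎

## D Limitations

**Exact recovery.** All results concern exact cancellation on true bundles. We do not control the conditioning of the denoisers, so they may amplify external noise. The upper bound does not cover approximate recovery, or an encoder whose output is not a bundle.

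**Constants and training.** The upper bound is asymptotic and does not improve on the rank bound at $d=512$ and $m=9$. The constructions show what the architecture can represent. We have not shown that gradient training finds them.
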